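\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,allcolors=black]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{\mathrm{T}}
\newcommand{\emax}{\eta_{\max}}

\begin{document}

\title{Deadlock Resolution Can Cause Deadlock in Planar MPC-based Multi-robot Trajectory Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed trajectory planners often answer a deadlock by applying a right-hand rule with increasing strength. For infinite-horizon model predictive control with deadlock resolution (IMPC-DR), Chen, Guo and Li showed that no exact standstill is stable under such a rule. We ask where the robots end up as its gain keeps growing. We work in the plane, with cost weights that do not decrease along the horizon and with an arbitrarily small positive tolerance in the deadlock test. A growing gain is shown to freeze the boundaries between buffered Voronoi cells, so that the force equilibrium gives way to a geometric condition on left and right neighbors. The nondegenerate configurations that we call latches satisfy this condition and are permanent traps. For any values of the remaining parameters and any team of at least four robots, an open set of instances, started from rest with zero gain, ends in such a trap, although the targets meet the assumptions of the known guarantee. A large cap on the gain does not remove the trap. With at most three robots, a limiting deadlock requires a robot to be exactly aligned with its target and a neighbor. Finally, if the warning band is wide enough and its base coefficient is small enough, there are trapped instances in which all robots converge to their targets when the resolution scheme is switched off.
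\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{obots} that share a workspace must avoid each other, and they must also arrive. Distributed optimization handles the first requirement well, through buffered Voronoi cells (BVC)~\cite{Zhou2017}, barrier certificates~\cite{Wang2017} or model predictive control (MPC)~\cite{Luis2019}. The second is harder. Local avoidance can create undesired equilibria, as is known for potential fields~\cite{Koren1991} and for barrier-based quadratic programs~\cite{Reis2021}. In a team these equilibria are deadlocks, which the authors of~\cite{Grover2023} describe as a balance of forces.

The usual remedy is to detect the deadlock and then bias the robots to one side~\cite{Wang2017,Zhou2017,Boldrer2023}. Chen, Guo and Li~\cite{Chen2024} give this idea a precise form in IMPC-DR. They add a warning band to the BVC, which makes the repulsive forces adjustable. Each detection raises a gain, and the gain exponentially strengthens repulsion from the left and weakens repulsion from the right. Their Theorem~2 states that no stable deadlock exists, for any number of robots, when the targets are separated and no three are collinear. This guarantee is reported in the recent survey~\cite{Survey2025}. The follow-up work~\cite{Chen2023} shows by simulation that static obstacles can defeat the rule, adds a priority mechanism for that case, and leaves its theoretical guarantee open. We know of no earlier proof that the rule fails on an open set of obstacle-free instances.

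The guarantee of~\cite{Chen2024} concerns robots that stand \emph{exactly} still. It rests on the observation that each increase of the gain upsets the force balance. This leaves a natural question: do the resulting movements add up to an escape? We show that they need not. The boundary between two robots moves by half the difference of their warning distances, and a growing gain can make this difference exponentially small. The robots then never stand still, but the total distance they travel is tiny.

All results below are for the plane, with nondecreasing cost weights and a positive detection tolerance (Assumption~\ref{as:main}). The main contributions are as follows.

\begin{itemize}
\item[$\bullet$] A necessary condition is derived for the configurations at which IMPC-DR can come to rest (Theorem~\ref{th:condition}). It depends only on distances and on the sides on which neighbors lie. With at most three robots, it forces some stuck robot to be aligned with its target and a neighbor (Corollary~\ref{co:three}).

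\item[$\bullet$] Conversely, a class of nondegenerate configurations meeting this condition, called latches, is proven to consist of permanent traps, for any team size (Theorem~\ref{th:trap}). The proof treats the full MPC, including its intermediate collision constraints and the deadlock detector.

\item[$\bullet$] A four-robot latch is shown to be entered from rest with zero gain (Theorem~\ref{th:reach}). This gives an open set of failing instances for every $N\ge4$ and all values of the remaining parameters (Corollary~\ref{co:open}). The failure persists under any sufficiently large cap on the gain.

\item[$\bullet$] With the resolution scheme switched off, the planner is shown to decrease a global energy. For a wide enough band and a small enough base coefficient, it then solves instances on which IMPC-DR is trapped (Theorem~\ref{th:off}).
\end{itemize}

The last point separates these traps from the equilibria in~\cite{Koren1991,Reis2021,Grover2023}. Those come from the safety constraints, whereas the present ones are created by the mechanism meant to remove deadlocks.

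Section~\ref{sec:problem} states the problem. Section~\ref{sec:solution} gives the limiting condition and the construction, whose properties are proven in Section~\ref{sec:analysis}. Section~\ref{sec:conclusion} concludes and lists what is not covered.

\section{Problem Statement}\label{sec:problem}

This section recalls the planner of~\cite{Chen2024} in the form used below. Time $t=0,1,\ldots$ is counted in sampling intervals of length~$h$.

\subsection{Robot Dynamics}

Each of $N$ robots in $\mathbb{R}^2$ obeys $p(t+1)=p(t)+hv(t)$ and $v(t+1)=v(t)+hu(t)$, subject to $\|\Theta_v v\|\le v_{\max}$ and $\|\Theta_a u\|\le a_{\max}$. At time $t$, robot $i$ plans positions $p^i_1,\ldots,p^i_K$ that end with zero velocity, and executes the first step exactly. Its target is $g^i$ and its current position is $p^i_0$. We write
\[
z^i=p^i_K,\qquad d^i_k=p^i_{k+1}-p^i_k .
\]
Fix $\ell>0$ such that the velocity and input bounds hold strictly whenever $\|d^i_k\|\le\ell$ for $0\le k<K$. Note that $d^i_0(t)=d^i_1(t-1)$.

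The predetermined trajectory (PT) is the shifted previous plan: $\bar p^i_k(t)=p^i_{k+1}(t-1)$ for $k<K$, and $\bar p^i_K(t)=\bar z^i(t)=z^i(t-1)$. The dynamics force $p^i_1=\bar p^i_1$. Let $\Delta z^i=z^i-\bar z^i$. The robots start at rest, with $\bar p^i_k(0)=p^i(0)$.

\subsection{Optimization with Warning Band}

Let $r$ be the extended buffer width ($r'_{\min}$ in~\cite{Chen2024}), $\epsilon$ the width of the warning band, and $R=r+2\epsilon$. Let $a^{ij}_k$ be the unit vector along $\bar p^i_k-\bar p^j_k$, and $a^{ij}=a^{ij}_K$. The terminal slack of robot $i$ with respect to robot $j$ is
\begin{equation}\label{eq:w}
w^{ij}={a^{ij}}^{\T}\Delta z^i+\tfrac12\big(\|\bar z^i-\bar z^j\|-r\big).
\end{equation}
The optimal warning distance in~\cite{Chen2024} is $\min\{w^{ij},\epsilon\}$. Eliminating it leaves, up to a constant, the penalty
\[
\psi(w)=\frac{w}{\epsilon}-1-\ln\frac{w}{\epsilon}\quad(0<w\le\epsilon),
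\]
with $\psi=0$ for $w\ge\epsilon$ and $\psi=\infty$ for $w\le0$. On $(0,\infty)$ this function is convex, nonincreasing and continuously differentiable. With $Q=Q_K$, robot $i$ minimizes
\begin{equation}\label{eq:cost}
\frac Q2\|z^i-g^i\|^2+\frac12\sum_{k=1}^{K-1}Q_k\|d^i_k\|^2+\sum_{j\ne i}\rho^{ij}\psi(w^{ij})
\end{equation}
subject to the velocity and input bounds and to
\begin{equation}\label{eq:mid}
{a^{ij}_k}^{\T}\Big(p^i_k-\frac{\bar p^i_k+\bar p^j_k}{2}\Big)\ge\frac r2,\qquad j\ne i,\ k<K.
\end{equation}
If the initial distances exceed $r$, the PT is a feasible plan at every step~\cite[Thm.~3]{Chen2024}. The minimizer is unique by strong convexity.

Three elementary facts are used throughout. First, \eqref{eq:w} gives
\begin{align}
0\le\|z^i-z^j\|-r-w^{ij}-w^{ji}&\le\frac{\|\Delta z^i-\Delta z^j\|^2}{2r},\label{eq:sum}\\
{a^{ij}}^{\T}(\Delta z^i+\Delta z^j)&=w^{ij}-w^{ji}.\label{eq:diff}
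\end{align}
Second, when the velocity and input bounds are inactive, stationarity in $z^i$ reads
\begin{equation}\label{eq:force}
Q(z^i-g^i)+Q_{K-1}d^i_{K-1}=\sum_{j\ne i}\lambda^{ij}a^{ij},
\end{equation}
where $\lambda^{ij}=\rho^{ij}(1/w^{ij}-1/\epsilon)_+$. For a static plan this is the force equilibrium of~\cite[Thm.~1]{Chen2024}. Third, the problem may be \emph{relaxed} by dropping constraints and penalty terms. If the relaxed minimizer satisfies the dropped constraints and makes the dropped terms vanish, it is the true minimizer.

\subsection{Deadlock Detection and Resolution}

The repulsive coefficients are
\begin{equation}\label{eq:rho}
\rho^{ij}=\rho_0\,e^{\eta^i\sin\theta^{ij}},
\end{equation}
where $\rho_0>0$ and $\theta^{ij}$ is the counterclockwise angle from $g^i-\bar z^i$ to $\bar z^j-\bar z^i$. If $\eta^i=0$, then $\rho^{ij}=\rho_0$. Robot $i$ detects a \emph{terminal overlap} when
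\begin{equation}\label{eq:test}
\max\{\|\Delta z^i\|,\|d^i_{K-1}\|,\|d^i_{K-2}\|\}\le\tau<\|z^i-g^i\|.
\end{equation}
The gain starts at $\eta^i(0)=0$. After an overlap,
\[
\eta^i(t+1)=\min\{\eta^i(t)+\Delta\eta,\ \emax\}.
\]
Otherwise the gain is reset to zero if $w^{ij}\ge\epsilon$ for all $j\neq i$, and is kept if not.

The algorithm of~\cite{Chen2024} has $\Delta\eta>0$ and $\emax=\infty$, while a finite cap appears in~\cite{Chen2023}. The overlap test is written in~\cite{Chen2024} with equalities, i.e., $\tau=0$. Plans that converge only asymptotically need never pass an exact test, so we use a tolerance, which may be as small as desired.

\begin{assumption}\label{as:main}
$K\ge3$, $0<Q_1\le\cdots\le Q_K$, and $0<\tau\le r/2$. This is assumed throughout. \hfill$\blacksquare$
\end{assumption}

\subsection{Asymptotic Deadlock}

An \emph{instance} is a point of $\mathbb{R}^{4N}$ listing the initial positions and the targets. It is \emph{admissible} if the initial distances exceed $r$, the distances between targets exceed $R$, and no three targets are collinear. The last two conditions are the hypotheses of~\cite[Thm.~2]{Chen2024}.

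\begin{definition}[Asymptotic Deadlock]
A run \emph{comes to rest} at $z_*=(z^1_*,\ldots,z^N_*)$ if $p^i_k(t)\to z^i_*$ for all $i$ and $k$. Robot $i$ is then \emph{stuck} if $\eta^i(t)\to\infty$. An \emph{asymptotic deadlock} is a run that comes to rest with a stuck robot. \hfill$\blacksquare$
\end{definition}

Let $\Delta\eta>0$ and $\emax=\infty$. By~\eqref{eq:test}, every robot with $\|z^i_*-g^i\|>\tau$ is stuck, and every stuck robot has $\|z^i_*-g^i\|\ge\tau$.

\begin{problem}
Where can an asymptotic deadlock occur? Can it occur on an open set of admissible instances, and can the resolution scheme be its cause? \hfill$\blacksquare$
\end{problem}

\begin{table}[t]
\caption{Nomenclature}
\centering
\begin{tabular}{ll}
\toprule
$g^i$ & Target of robot $i$.\\
$z^i$, $\bar z^i$ & Terminal points of its plan and of its PT.\\
$d^i_k$ & Planned increment $p^i_{k+1}-p^i_k$.\\
$r$, $R$ & Distances at the inner and outer edges of the band.\\
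$w^{ij}$, $\lambda^{ij}$ & Terminal slack and repulsive force.\\
$\eta^i$, $\tau$ & Gain and detection tolerance.\\
$q$, $\gamma$ & $q=(\sum_{k=1}^{K-1}1/Q_k)^{-1}$ and $\gamma=q/Q_1\in(0,1)$.\\
$c$, $o$ & $c=r/2$ and $o=(-c,0)$.\\
\bottomrule
\end{tabular}
\end{table}

\section{Proposed Solution}\label{sec:solution}

The solution has three steps: a necessary condition for asymptotic deadlocks, a nondegenerate form of that condition, and a four-robot scenario that realizes it.

\subsection{Condition for Asymptotic Deadlocks}

In a configuration $z_*$, robot $j$ is a \emph{neighbor} of robot $i$ if $\|z^i_*-z^j_*\|\le R$. It is on the \emph{left} or on the \emph{right} of robot $i$ according as $\det(g^i-z^i_*,\,z^j_*-z^i_*)$ is positive or negative. Robot $i$ is \emph{oblique} if each of its neighbors is on its left or on its right. It is \emph{exposed} if its neighbors lie in an open half-plane whose boundary contains $z^i_*$.

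\begin{theorem}\label{th:condition}
Let $\Delta\eta>0$ and $\emax=\infty$, and suppose that a run comes to rest at $z_*$.
\begin{enumerate}
\item An oblique stuck robot $i$ has a left neighbor, and has a right neighbor at distance exactly $r$.
\item If this robot is also exposed, all its left neighbors are at distance exactly $R$. Moreover, $g^i-z^i_*$ is a nonnegative combination of the vectors $z^j_*-z^i_*$, taken over the left neighbors and the right neighbors at distance $r$.
\item An exposed robot that has a neighbor at distance $r$ is stuck, and this neighbor is not on its left.
\end{enumerate}
\end{theorem}

\begin{proof}
All increments tend to zero, so \eqref{eq:force} holds for large $t$. By~\eqref{eq:w}, $w^{ij}\to\frac12(\|z^i_*-z^j_*\|-r)$. Hence only neighbors exert forces for large $t$. For a stuck robot, $\rho^{ij}\to\infty$ on the left and $\rho^{ij}\to0$ on the right. In particular, $\lambda^{ij}\to0$ for each right neighbor at distance greater than $r$.

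If 1) fails, all forces from one side are absent or tend to zero. Project \eqref{eq:force} on the normal to $g^i-z^i_*$. The terms from the other side have a common sign, and their coefficients are bounded away from zero. So these forces tend to zero too. Then $z^i_*=g^i$, a contradiction.

For an exposed robot, projecting \eqref{eq:force} on the normal of the half-plane shows that all $\lambda^{ij}$ are bounded. For a left neighbor of a stuck robot this gives $(1/w^{ij}-1/\epsilon)_+\to0$, so the distance is $R$. A subsequential limit of \eqref{eq:force} completes 2). In 3), bounded $\lambda^{ij}$ and $w^{ij}\to0$ force $\rho^{ij}\to0$. By~\eqref{eq:rho}, $\eta^i\to\infty$ and $\sin\theta^{ij}<0$ for large $t$.
\end{proof}

\begin{corollary}\label{co:three}
If $N\le3$, every asymptotic deadlock has a stuck robot that is collinear with its target and one of its neighbors.
\end{corollary}

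\begin{proof}
Suppose that all stuck robots are oblique, and let $i$ be one of them. By 1), $N=3$, and $i$ has a right neighbor $j$ at distance $r$ and a left neighbor $k$. Robot $j$ cannot lie on the segment from $i$ to $k$, so it is exposed. By 3), it is stuck and has $i$ on its right. By 1), it has $k$ on its left. The three robots are therefore not collinear, and all are exposed.

By 2), $g^i-z^i_*=\alpha(z^j_*-z^i_*)+\beta(z^k_*-z^i_*)$ with $\alpha,\beta\ge0$. Since $k$ is on the left, $\alpha\det(z^j_*-z^i_*,z^k_*-z^i_*)>0$. Thus the triangle $(i,j,k)$ is counterclockwise. The same argument for robot $j$ makes $(j,i,k)$ counterclockwise, which is impossible.
\end{proof}

\begin{remark}
In the force equilibrium of~\cite{Chen2024}, the identity $w^{ij}=w^{ji}$ ties together the two forces of a pair. Theorem~\ref{th:condition} has no such relation. By~\eqref{eq:diff}, unequal slacks make the pair drift, much as mismatched distances move a rigid formation~\cite{Mou2016}. However, if two robots have each other on the right, both slacks tend to zero, and the drift dies out whether or not they are equal. \hfill$\blacksquare$
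\end{remark}

\subsection{Latches}

\begin{definition}[Latch]\label{def:latch}
Robot $i$ is \emph{parked} if $z^i_*=g^i$. It is \emph{wedged} if $\|z^i_*-g^i\|>\tau$, it has exactly two neighbors, $j$ on the right at distance $r$ and $l$ on the left at distance $R$, and
\[
g^i-z^i_*=\alpha(z^j_*-z^i_*)+\beta(z^l_*-z^i_*),\qquad\alpha,\beta>0.
\]
For targets more than $R$ apart, $z_*$ is a \emph{latch} if every robot is parked or wedged, some robot is wedged, and the right neighbor of each wedged robot is wedged. \hfill$\blacksquare$
\end{definition}

The two vectors above are linearly independent, since otherwise $j$ and $l$ would lie on the line through $z^i_*$ and $g^i$.

\subsection{A Four-robot Scenario}\label{sec:scenario}

Two robots try to swap places between two robots that have already arrived. Let $c=r/2$, $D>R/2$, $0<b<c$ and $c_b=\sqrt{c^2-b^2}$. The targets are
\begin{equation}\label{eq:targets}
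g^1=-g^2=(D,0),\qquad g^3=-g^4=(-c_b,\,R+b).
\end{equation}
They are more than $R$ apart and form a nondegenerate parallelogram. Let robots 3 and 4 be parked, and put
\begin{equation}\label{eq:latch}
z^1_*=-z^2_*=(-c_b,\,b).
\end{equation}
The neighbors of robot 1 are robot 2, on its right at distance $r$, and robot 3, on its left at distance $R$. Moreover,
\[
g^1-z^1_*=\frac{D+c_b}{2c_b}(z^2_*-z^1_*)+\frac{bD}{c_bR}(g^3-z^1_*).
\]
A half-turn preserves left and right, so robot 2 is wedged as well. Thus \eqref{eq:latch} is a latch.

The run starts near a head-on encounter. Let $w_0\in(0,\epsilon)$ be the unique solution of
\begin{equation}\label{eq:w0}
Q(D+c+w_0)=\rho_0(1/w_0-1/\epsilon).
\end{equation}
In the instance $I_\phi$, robots 3 and 4 start at their targets, and
\[
p^1(0)=-p^2(0)=(c+w_0)(-\cos\phi,\ \sin\phi).
\]
It is admissible for small $\phi$. The run of $I_0$ is static, because $\theta^{12}=\theta^{21}=0$ and the gain has no effect. For small $\phi>0$, the pair lingers while its gains grow, and then each robot slips to its \emph{left}, into the latch. The next section proves this.

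\section{Property Analyses}\label{sec:analysis}

We treat in turn the stability of latches, the effect of a cap, reachability, and the planner without resolution. Constants $C>0$ and $\kappa\in(0,1)$ may change from line to line.

\subsection{Stability of Latches}

A run is \emph{$(\delta,\eta)$-close} to a latch $z_*$ at time $t_0$ if its targets are within $\delta$ of those of the latch, $\|p^i_k(t_0)-z^i_*\|\le\delta$ for all $i$ and $k\ge1$, and the gains $\eta^i(t_0+1)$ are at least $\eta$ for the wedged robots and zero for the parked robots.

\begin{theorem}\label{th:trap}
Let $z_*$ be a latch, $\Delta\eta>0$ and $\emax=\infty$. For every $\zeta>0$ there are $\delta>0$ and $\eta_*$ with the following property. If a run is $(\delta,\eta_*)$-close to $z_*$ at time $t_0$, then $\|p^i_k(t)-z^i_*\|\le\zeta$ for all $i,k$ and $t>t_0$, and the run comes to rest.
\end{theorem}

\begin{proof}
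We may take $\zeta$ small. Argue by induction, assuming that the bound holds up to time $t-1$, and that up to time $t$ the gains are at least $\eta_*$ for wedged robots and zero for parked robots. Let $\sigma>0$ be a lower bound, in the $\zeta$-neighborhood, for $|\sin\theta^{ij}|$ over the wedged robots and their neighbors. Put
\[
\mu(t)=\max_{i\ \mathrm{wedged}}e^{-\sigma\eta^i(t)}.
\]
No constant below depends on $\zeta$, $\delta$, $\eta_*$ or $t$.

\emph{Step 1: wedged robots.} Let $i,j,l$ be as in Definition~\ref{def:latch}. Relax the problem by keeping only the constraints \eqref{eq:mid} for $j$ and the penalties for $j$ and $l$. With $V$ from Lemma~\ref{le:increments} in Appendix~\ref{ap:increments}, the terminal point minimizes the convex function
\begin{equation}\label{eq:J}
J(z)=\tfrac Q2\|z-g^i\|^2+V(z)+\rho^{ij}\psi(w^{ij})+\rho^{il}\psi(w^{il}).
\end{equation}
The slacks $(w^{ij},w^{il})$ are affine coordinates of $z$. Define $F(z)$ and $F'(z)$ by
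\begin{equation}\label{eq:F}
Q(z-g^i)+\nabla V(z)=Fa^{ij}+F'a^{il}.
\end{equation}
The partial derivatives of $J$ in these coordinates are $F+\rho^{ij}\psi'(w^{ij})$ and $F'+\rho^{il}\psi'(w^{il})$.

The box $0<w^{ij}\le\zeta$, $|w^{il}-\epsilon|\le\zeta$ lies within $C\zeta$ of $z^i_*$. On it, $\|\nabla V\|\le C\zeta$ by Lemma~\ref{le:increments}, so $C^{-1}\le F,F'\le C$ by Definition~\ref{def:latch}. Also $\rho^{ij}\le\rho_0\mu$ and $\rho^{il}\ge\rho_0/\mu$. For large $\eta_*$, the function $J$ therefore increases outward across the three closed sides of the box, and it blows up at the fourth. Its minimizer is interior, and stationarity gives
\begin{equation}\label{eq:pin}
C^{-1}\rho^{ij}\le w^{ij}\le C\rho^{ij},\qquad0<\epsilon-w^{il}\le C\mu.
\end{equation}
The whole plan is within $C\zeta$ of $z^i_*$, so the relaxation is valid.

\emph{Step 2: parked robots.} Let $\pi(t)^2$ be the largest of the values $U^j(t)$ in Lemma~\ref{le:parked} of Appendix~\ref{ap:parked}, over the parked robots (zero if there are none). Set $\pi(t_0)=\delta$. Keeping the terminal point unchanged shows that $\pi(t_0+1)\le C\delta$. Afterwards, Lemma~\ref{le:parked} and \eqref{eq:pin} give
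\begin{equation}\label{eq:pi}
\pi(t)\le\kappa\,\pi(t-1)+C\mu(t-1).
\end{equation}
Each parked robot plans within $C\pi(t)$ of its target, which validates the relaxation used in that lemma.

\emph{Step 3: distances.} For each pair of neighbors in $z_*$, let $\xi^{ij}=\|z^i-z^j\|-\|z^i_*-z^j_*\|$, and let $\xi=\max|\xi^{ij}|$. Write $m(t)=\mu(t)+\pi(t)+\pi(t-1)$. By \eqref{eq:w}, \eqref{eq:pin} and the independence of $a^{ij}$ and $a^{il}$,
\begin{equation}\label{eq:dz}
\max_i\|\Delta z^i(t)\|\le C\big(\xi(t-1)+m(t)\big).
\end{equation}
For two wedged neighbors, both slacks are within $C\mu$ of their values at the latch. If $j$ is parked, then $w^{ji}=\epsilon+\frac12\xi^{ij}(t-1)+O(m(t))$. In both cases \eqref{eq:sum} and \eqref{eq:dz} yield, for small $\zeta$,
\begin{align*}
\xi(t)&\le\tfrac12\xi(t-1)+C\xi(t-1)^2+Cm(t)\\
&\le\tfrac34\xi(t-1)+Cm(t).
\end{align*}
Let $E(t)$ be the largest of $\xi$, all $\|\Delta z^i\|$, all $\|d^i_k\|$ with $k\ge1$, and $\|z^j-g^j\|$ for parked $j$. Chaining \eqref{eq:pi}, the last inequality, \eqref{eq:dz} and Lemma~\ref{le:increments}, we obtain
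\begin{equation}\label{eq:E}
E(t)\le C\Big(\kappa^{t-t_0}\delta+\sum_{s=t_0+1}^{t}\kappa^{t-s}\mu(s)\Big).
\end{equation}

\emph{Step 4: the detector.} For small $\delta$ and large $\eta_*$, \eqref{eq:E} gives $E<\tau$. Hence the wedged robots detect an overlap at every step after $t_0$, and the parked robots never do. Thus $\mu$ decays geometrically, and
\[
\sum_{s=t_0+1}^{t}E(s)\le C\Big(\delta+\frac{e^{-\sigma\eta_*}}{1-e^{-\sigma\Delta\eta}}\Big).
\]
The right-hand side can be made arbitrarily small compared with $\zeta$, which closes the induction. Since $E$ is summable, the run comes to rest.
\end{proof}

\subsection{Capped Gain}

Step 4 uses the growth of the gain, so one might hope that a cap releases the robots. For the latch \eqref{eq:latch} a large cap does not, because the remaining drift is restoring.

\begin{lemma}\label{le:cap}
Consider the latch \eqref{eq:latch} with $b/r$ small. For every $\zeta>0$ there are $\delta>0$ and $\eta_*$ such that, for every finite $\emax\ge\eta_*$, a run that is $(\delta,\emax)$-close at time $t_0$ satisfies $\|p^i_k(t)-z^i_*\|\le\zeta$ for all $i,k$ and $t>t_0$.
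\end{lemma}

\begin{proof}
Let $\sigma_1=|\sin\theta^{12}|$ and $\sigma_2=|\sin\theta^{21}|$, with common value $\sigma_*\le b/c$ at the latch. The sines for the left neighbors are close to one. Shrink $\zeta$ so that $\sigma_1,\sigma_2\in[0.9\sigma_*,1.1\sigma_*]$. Steps 1--3 above apply with the constant $\mu=e^{-0.9\sigma_*\emax}$, and give $E(t)\le C(\kappa^{t-t_0}\delta+\mu)$. The gains of robots 1 and 2 are never reset, since $w^{12},w^{21}<\epsilon$. The other gains stay zero, since $E<\tau$. It remains to control the one direction of motion that $E$ does not measure.

Let $s$ be the first coordinate of $(z^1+z^2)/2$, and let $\xi_0=\|z^1-z^2\|-r$, $\xi_1=\|z^1-g^3\|-R$ and $\xi_2=\|z^2-g^4\|-R$. These are local coordinates for $(z^1,z^2)$. At the latch, $\partial/\partial s$ is the common translation by $(1,0)$. Write
\[
\frac{(z^2-z^1)^{\T}(dz^1+dz^2)}{\|z^2-z^1\|}=A\Big(ds+\sum_{n=0}^2B_n\,d\xi_n\Big),
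\]
where $A$ and $B_n$ are smooth, and $A=2c_b/c>0$ at the latch. Put $\hat s=s+\sum_nB_n\xi_n$. Taylor's formula and \eqref{eq:diff} give
\begin{equation}\label{eq:drift}
\hat s(t)-\hat s(t-1)=\frac{w^{21}-w^{12}}{A}+O\big(\kappa^{2(t-t_0)}\delta^2+\mu^2\big).
\end{equation}
Translating both points of \eqref{eq:latch} by $(s,0)$ gives
\[
\sigma_{1,2}=\sin\Big(\arcsin\frac bc-\arctan\frac{b}{D+c_b\mp s}\Big),
\]
so $\partial(\sigma_2-\sigma_1)/\partial s>0$ at the latch. Fix $s_0>0$ much smaller than $\zeta$. By continuity, $\sigma_2-\sigma_1$ has a positive lower bound on $s_0\le\hat s\le3s_0$, provided that $s_0$ is small and then $\delta$ and the $\xi_n$ are small enough. There, \eqref{eq:pin} gives for large $\emax$
\[
w^{12}-w^{21}\ge C^{-1}e^{-1.1\sigma_*\emax},
\]
which dominates $\mu^2=e^{-1.8\sigma_*\emax}$. By \eqref{eq:drift}, the increases of $\hat s$ in this range add up to at most $C\delta^2$. Any single step has size at most $C(\delta+\mu)$. Hence $\hat s\le2s_0$ for all time, and likewise $\hat s\ge-2s_0$. This closes the induction.
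\end{proof}

\subsection{Reachability from Rest}

We say that a run of $I_\phi$ has a \emph{tie} if the maximum in \eqref{eq:test} equals $\tau$ for robot 1 at some time. Recall that $o=(-c,0)$.

\begin{theorem}\label{th:reach}
There is $b_0>0$, depending only on $r,\epsilon,\ell$ and $Q_1,\ldots,Q_K$, with the following property. Let
\begin{equation}\label{eq:regime}
0<b\le b_0,\qquad D>R/2,\qquad\rho_0\le QDb^2/r,
\end{equation}
and let $\Delta\eta>0$ and $\tau\in(0,r/2]$ be arbitrary.
\begin{enumerate}
\item If $\emax=\infty$, then for all sufficiently small $\phi>0$, robots 1 and 2 of $I_\phi$ stay forever within $3b$ of $o$ and $-o$. The run is an asymptotic deadlock whose stuck robots are oblique. If it has no tie, the same holds for every instance in a neighborhood of $I_\phi$.
\item For every sufficiently large finite $\emax$ and all sufficiently small $\phi>0$, the same confinement holds for every instance in a neighborhood of $I_\phi$.
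\end{enumerate}
\end{theorem}

\begin{proof}
In this proof, $C$ and the constants in $O(\cdot)$ depend only on $r,\epsilon,\ell$ and the $Q_k$. We first choose a small $\delta\le\min\{b^2,\tau/2\}$, then a large $\eta_*$, and finally $\phi$.

By uniqueness of minimizers, the run of $I_\phi$ is invariant under the half-turn that exchanges robots 1 and 2, and robots 3 and 4. Drop the index of robot 1, and write $w=w^{12}$, $w'=w^{13}$, $a=a^{12}$ and $a'=a^{13}$. Let $y,\bar y,y_k$ be the second coordinates of $z,\bar z,p_k$. The constraints from robot 2 become $\bar p_k^{\T}p_k\ge c\|\bar p_k\|$, and $w=a^{\T}z-c$ with $a=\bar z/\|\bar z\|$. We prove by induction that
\begin{itemize}
\item[(a)] $\|z-o\|\le2b$, and $\|p_k-o\|<3b$ and $y_k>0$ for all $k\ge1$;
\item[(b)] robot 3 has zero gain and plans within $\delta$ of $g^3$.
\end{itemize}
The initial PT has these properties, since $w_0\le\rho_0/(QD)\le b^2/r$. We relax the problem of robot 1 as in \eqref{eq:J}, with $j=2$ and $l=3$, and that of robot 3 as in Lemma~\ref{le:parked}. For small $b_0$, properties (a) and (b) validate both relaxations. Indeed, $6b\le\ell$, the pair $(1,3)$ is at distance $R+O(b)$, and the pairs $(1,4)$ and $(3,4)$ are at distance at least $\sqrt{R^2+r^2}-O(b)$.

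\emph{Step 1: the gain builds up.} The relaxed minimizers depend continuously on the PTs, the targets and the coefficients. This holds because the costs are strongly convex and each intermediate point is constrained by at most one half-plane. In the static run of $I_0$, the maximum in \eqref{eq:test} is zero. So for small $\phi$, robot 1 detects an overlap at every step until its gain exceeds $\eta_*$ (in case 2, until it equals $\emax\ge\eta_*$). During this initial phase its plans are arbitrarily close to the static plan, $w'>\epsilon$, and robot 3 does not move.

\emph{Step 2: confinement.} Assume (a) and (b) for the PT. Then $a=(-\cos\vartheta,\sin\vartheta)$ with $0<\vartheta=O(b)$, and $a'=(0,-1)+O(b)$. Also
\begin{equation}\label{eq:sines}
\sin\theta^{12}=-\frac{D\bar y}{\|\bar z\|\,\|g^1-\bar z\|}<0,\qquad\sin\theta^{13}\ge\frac12.
\end{equation}
For $z=(x,y)$ within $O(b)$ of $o$, \eqref{eq:w} gives
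\begin{equation}\label{eq:coords}
\begin{aligned}
w&=-x-c+O(b^2),\\
w'-\epsilon&=\tfrac12(b+\bar y)-y+O(b^2).
\end{aligned}
\end{equation}
Consider the box
\[
\Pi=\{0<w\le b/4,\ \ -b/4\le w'-\epsilon\le2b\}.
\]
On it, $|x+c|\le b/4+O(b^2)$ and $|y|\le7b/4+O(b^2)$, so $\|z-o\|\le2b$.

Let $z\in\Pi$. Both $p_1$ and $z$ have norm at least $c$, and make an angle $O(b)$ with each $\bar p_k$. Hence the straight plan $d_k=(q/Q_k)(z-p_1)$ violates the intermediate constraints by at most $O(b^2)$. The running cost of any plan with these endpoints exceeds that of the straight plan by a positive definite quadratic form in their difference. So the optimal plan is within $O(b^2)$ of the straight one. Consequently,
\[
\nabla V(z)=q(z-p_1)+O(b^2),
\]
and $\|p_k-o\|\le3b-\gamma b+O(b^2)<3b$ for $k\ge2$. Projecting \eqref{eq:F} on $(\sin\vartheta,\cos\vartheta)$, which is orthogonal to $\bar z$, gives
\begin{multline*}
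(1+O(b))F'=QD\sin\vartheta+Q(\bar y-y)\\+q(y_1-y)+O(b^2).
\end{multline*}
Thus $|F'|\le CDb$, and the first coordinate of \eqref{eq:F} gives
\begin{equation}\label{eq:Fvalue}
F=Q(D+c)(1+O(b)).
\end{equation}

We check that $J$ increases outward across the sides of $\Pi$. On $w=b/4$, \eqref{eq:sines} and \eqref{eq:regime} give $\rho^{12}|\psi'(w)|\le4QDb/r<F$. On $w'=\epsilon+2b$, we have $y\le-b/2+O(b^2)$, so $F'>0$. On $w'=\epsilon-b/4$, the force $\rho^{13}|\psi'(w')|$ exceeds $CDb$ after the initial phase, because $\rho^{13}\ge\rho_0e^{\eta_*/2}$. The minimizer is therefore interior to $\Pi$. During the initial phase it is interior by Step 1. Since $w<\epsilon$, the gain is never reset. Stationarity gives
\begin{equation}\label{eq:slacks}
w\le\rho^{12}/F,\qquad(\epsilon-w')_+\le CDb\,\rho_0^{-1}e^{-\eta_*/2}.
\end{equation}
For large $\eta_*$, the second bound is below $\delta$, and with Lemma~\ref{le:parked} it proves (b).

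\emph{Step 3: the robot slides to its left.} Stationarity in $p_k$, $2\le k<K$, reads $Q_{k-1}d_{k-1}-Q_kd_k=\nu_k\bar p_k$ with $\nu_k\ge0$. So $Q_k(y_{k+1}-y_k)$ is nonincreasing in $k$, and
\begin{equation}\label{eq:minimum}
y_k\ge\min\{y_1,y\}\qquad(1\le k\le K).
\end{equation}
If $w'<\epsilon$, then \eqref{eq:coords} and \eqref{eq:slacks} give $y=\frac12(b+\bar y)+O(b^2)>0$. If $w'\ge\epsilon$, then $F'=0$, and the second coordinate of \eqref{eq:F} is
\[
Qy+Q_{K-1}(y-y_{K-1})=F\bar y/\|\bar z\|>0.
\]
By \eqref{eq:minimum}, $y\le0$ would make the left-hand side nonpositive. So in both cases all $y_k$ are positive, which completes the induction.

In the case $w'\ge\epsilon$ we also get $2Qy\ge F\bar y/\|\bar z\|$. Since $D+c>r+\epsilon$, \eqref{eq:Fvalue} yields $y\ge\Lambda\bar y$ with $\Lambda=1+\epsilon/(2r)$. Together with \eqref{eq:coords}, every step satisfies
\[
\min\Big\{\Lambda\bar y,\ \frac{b+\bar y}{2}-Cb^2\Big\}\le y\le\frac{b+\bar y}{2}+Cb^2.
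\]
It follows that $|y(t)-b|\le3Cb^2$ for all large $t$.

\emph{Step 4: the latch closes.} For such $t$, the inequality $y\ge\Lambda\bar y$ is eventually impossible, so $\epsilon-\delta\le w'<\epsilon$. Also $\sin\theta^{12}\le-b/C$ by \eqref{eq:sines}, so \eqref{eq:slacks} gives $w\le\delta$ for large $\eta_*$. Let
\[
\chi=\big(\|z\|-c,\ \|z-g^3\|-R\big)=O(b),
\]
and let $\bar\chi$ be its value at $\bar z$. By \eqref{eq:w}, $a^{\T}\Delta z=-\bar\chi_1+O(\delta)$ and $a'^{\T}\Delta z=-\bar\chi_2/2+O(\delta)$. Hence $\|\Delta z\|\le C(\|\bar\chi\|+\delta)$, and
\[
\|\chi\|\le\tfrac12\|\bar\chi\|+C(\|\bar\chi\|^2+\delta)\le\tfrac34\|\bar\chi\|+C\delta.
\]
The map $z\mapsto\chi$ vanishes at $z^1_*$ and has Jacobian $-I+O(b)$. So $\|z-z^1_*\|\le C\delta$ for large $t$, and by Lemma~\ref{le:increments} the same eventually holds for the whole plan. Thus, at some time $t_0$, the run is $(C\delta,\eta_*)$-close to the latch. Theorem~\ref{th:trap} or Lemma~\ref{le:cap}, with a small $\zeta\le b$, gives the claims for $I_\phi$.

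\emph{Step 5: nearby instances.} Along the run, the dropped constraints hold strictly and the dropped penalties have slack greater than $\epsilon$. Robots 3 and 4 stay within $\tau/2$ of their targets, and $w<\epsilon$. If there is no tie, a small perturbation of the instance therefore changes no gain up to time $t_0+1$. In case 2 this is true even with ties, because the gains reach the cap in the initial phase and stay there. By continuity, the perturbed run is close to the latch at time $t_0$. Theorem~\ref{th:trap} and Lemma~\ref{le:cap} assume no symmetry of the run, so they apply again.
\end{proof}

\begin{corollary}\label{co:open}
Let $N\ge4$, $\rho_0>0$, $\Delta\eta>0$ and $\emax=\infty$. There is a nonempty open set of admissible instances whose runs are asymptotic deadlocks with all stuck robots oblique. For $N=4$ and any fixed targets \eqref{eq:targets} satisfying \eqref{eq:regime}, a nonempty open set of initial positions has this property for all but countably many $\tau\in(0,r/2]$.
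\end{corollary}

\begin{proof}
Choose $b<\min\{b_0,\tau/6\}$, and then $D$ so large that \eqref{eq:regime} holds. By (a), the maximum in \eqref{eq:test} is at most $6b$, so there is no tie. Any further robots are parked far away in general position. They interact with nobody, and the enlarged configuration is still a latch.

For the second claim, take $\phi=1/n$. Up to time $t$, the run is determined by the sequence of gains, which has only finitely many possible values as $\tau$ varies. Hence, over all $n$ and $t$, the maximum in \eqref{eq:test} takes countably many values. Any other $\tau$ produces no tie.
\end{proof}

\begin{remark}
By Corollaries~\ref{co:three} and~\ref{co:open}, four is the least number of robots that can be trapped with no stuck robot aligned with its target and a neighbor. The targets in \eqref{eq:regime} do not depend on $\tau$ or $\Delta\eta$, so no tuning of these two parameters makes them reachable from every start. This does not contradict~\cite[Thm.~2]{Chen2024}. In the uncapped runs, $w^{12}$ is positive and tends to zero, so the pair is never exactly static. What fails is the inference from that theorem to arrival, even for almost every instance. \hfill$\blacksquare$
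\end{remark}

\subsection{The Planner without Resolution}

Now let $\Delta\eta=0$, so that $\rho^{ij}=\rho_0$. With the second sum taken over ordered pairs, define
\[
\Phi(z)=\frac Q2\sum_i\|z^i-g^i\|^2+\rho_0\sum_{i\ne j}\psi\Big(\frac{\|z^i-z^j\|-r}{2}\Big).
\]
The next proof combines the usual shifted-plan argument of MPC~\cite{Rawlings2017} with the convexity splitting of De Pierro~\cite{DePierro1995}.

\begin{lemma}\label{le:energy}
Let $\Delta\eta=0$. For any $N$ and any admissible instance, $\Phi(z(t))\le\Phi(p(0))$, all $d^i_k(t)$ tend to zero, and every limit point of $z(t)$ is a critical point of $\Phi$.
\end{lemma}

\begin{proof}
Let $S(t)$ and $\bar S(t)$ be the sums over all robots of the costs \eqref{eq:cost} of the optimal plans and of the PTs. Strong convexity gives
\[
S(t)\le\bar S(t)-C^{-1}\sum_{i,k}\|p^i_k(t)-\bar p^i_k(t)\|^2.
\]
By \eqref{eq:sum}, and since $\psi$ is convex and nonincreasing,
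\[
2\psi\big(\tfrac12(\|z^i-z^j\|-r)\big)\le\psi(w^{ij})+\psi(w^{ji}).
\]
Since the $Q_k$ are nondecreasing, it follows that
\[
\Phi(z(t))\le\bar S(t+1)\le S(t)-\frac{Q_1}{2}\sum_i\|d^i_1(t)\|^2.
\]
As $\bar S(0)=\Phi(p(0))$, the first claim holds. Moreover, $d^i_1\to0$ and $p^i_k-\bar p^i_k\to0$. Then $d^i_{k+1}(t-1)-d^i_k(t)\to0$, so all increments tend to zero. The bound on $\Phi$ keeps $z(t)$ bounded and keeps the distances away from $r$. Passing to the limit in \eqref{eq:force} gives $\nabla\Phi=0$ at every limit point.
\end{proof}

\begin{theorem}\label{th:off}
Assume $\epsilon\ge r/4$. There is $b_1\in(0,b_0]$ such that the following holds whenever $0<b\le b_1$, $R/2<D\le R/2+b$ and $\rho_0\le QDb^2/r$. Fix any increment $\Delta\eta>0$, and let $\emax=\infty$. For all sufficiently small $\phi>0$, robots 1 and 2 of $I_\phi$ never reach their targets. On the same instance with $\Delta\eta=0$, all four robots converge to their targets.
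\end{theorem}

\begin{proof}
The first claim is Theorem~\ref{th:reach}. Let $\Phi_0$ be the value of $\Phi$ at the initial configuration of $I_0$. A small rotation $\phi>0$ leaves the penalties unchanged and brings robots 1 and 2 closer to their targets. So the initial value of $\Phi$ for $I_\phi$ is below $\Phi_0$. By Lemma~\ref{le:energy}, every limit point of the bounded run with $\Delta\eta=0$ is a centrally symmetric critical point with $\Phi<\Phi_0$. By Lemma~\ref{le:critical} in Appendix~\ref{ap:critical}, it is the target configuration.
\end{proof}

\begin{remark}
The values $r\approx0.36$\,m and $\epsilon=0.1$\,m, used for the typical scenarios of~\cite{Chen2024}, satisfy $\epsilon\ge r/4$. We have not computed $b_1$, and do not claim that the ratio $\rho_0/Q$ used there is small enough for Theorem~\ref{th:off}. Corollary~\ref{co:open} needs neither condition. \hfill$\blacksquare$
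\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have studied where the adaptive right-hand rule of IMPC-DR leads, in the plane and under Assumption~\ref{as:main}. A growing gain can pin a robot between a right neighbor at the inner edge of the warning band and a left neighbor at its outer edge. Two such robots lock each other permanently. This happens on an open set of instances for every team of at least four robots, and it survives a large cap on the gain. In the regime of Theorem~\ref{th:off}, the rule itself causes the failure.

Several matters are not covered. We give no lower bound on the size of the open set, which may be very small, and we report no experiments. Tracking is exact, so persistent disturbances are excluded. The exact test $\tau=0$, small caps, three dimensions and the priority mechanism of~\cite{Chen2023} are not treated. It also remains open whether the aligned deadlocks allowed by Corollary~\ref{co:three} can attract an open set of instances.

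\appendices

\section{Lemma~\ref{le:increments}}\label{ap:increments}

\begin{lemma}\label{le:increments}
Let $\bar p$ be the PT obtained from a plan with increments $d^-=(d^-_1,\ldots,d^-_{K-1})$. Let $H_k\ni\bar p_k$, $2\le k<K$, be closed half-planes. Let $V(z)$ be the minimum of $\frac12\sum_{k=1}^{K-1}Q_k\|d_k\|^2$ subject to $p_1=\bar p_1$, $p_k\in H_k$ and $p_K=z$, and let $d$ be the minimizer. Then $V$ is convex and continuously differentiable, with $\nabla V=Q_{K-1}d_{K-1}$. Moreover, there are a norm $\|\cdot\|_\circ$ and constants $\kappa<1$ and $C$, depending only on the $Q_k$, such that
\[
\|d\|_\circ\le\kappa\|d^-\|_\circ+C\|z-\bar z\|.
\]
\end{lemma}

\begin{proof}
$V$ is the Moreau envelope of a closed convex function of $p_{K-1}$, which gives the first claim. Let $\|d\|_Q^2=\sum_kQ_k\|d_k\|^2$ and $\|d\|_4^2=\sum_k4^k\|d_k\|^2$. Choose $\nu>0$ with $2\nu\|\cdot\|_4^2\le\|\cdot\|_Q^2$, and put $\|\cdot\|_\circ^2=\|\cdot\|_Q^2+\nu\|\cdot\|_4^2$.

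The increments $\tilde d=(d^-_2,\ldots,d^-_{K-1},z-\bar z)$ are feasible. Since $d$ has the least $Q$-norm in a convex set containing $\tilde d$, we have $\|d\|_Q^2+\|d-\tilde d\|_Q^2\le\|\tilde d\|_Q^2$. Also $\|d\|_4^2\le2\|\tilde d\|_4^2+2\|d-\tilde d\|_4^2$. Therefore
\begin{align*}
\|d\|_\circ^2&\le\|\tilde d\|_Q^2+2\nu\|\tilde d\|_4^2\\
&\le\|d^-\|_Q^2+\tfrac\nu2\|d^-\|_4^2+C\|z-\bar z\|^2,
\end{align*}
where the last step uses the monotonicity of the $Q_k$. By equivalence of norms, the first two terms sum to at most $\kappa^2\|d^-\|_\circ^2$ for some $\kappa<1$.
\end{proof}

\section{Lemma~\ref{le:parked}}\label{ap:parked}

\begin{lemma}\label{le:parked}
Let robot $j$ have zero gain. Relax its problem by dropping \eqref{eq:mid} and the velocity and input bounds, and let $U^j(t)$ be the optimal value. The relaxed plan lies within $C\sqrt{U^j(t)}$ of $g^j$. Suppose that this plan is used at time $t$, that $\|z^j-g^j\|\le\epsilon$, and that $\omega=\max_i(\epsilon-w^{ij}(t))_+\le\epsilon/2$. Then
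\[
\sqrt{U^j(t+1)}\le\kappa\sqrt{U^j(t)}+C\omega,
\]
where $\kappa<1$ and $C$ depend only on $N,\epsilon,\rho_0$ and the $Q_k$.
\end{lemma}

\begin{proof}
The relaxed plan is straight, with $d_k=(q/Q_k)(z-p_1)$. With $u=z-g^j$,
\[
U^j(t)=\tfrac Q2\|u\|^2+\tfrac q2\|z-p_1\|^2+\rho_0\sum_{i\neq j}\psi(w^{ji}),
\]
which proves the first claim. At time $t+1$, try the terminal point $z'=z-su$ with $0<s\le1/8$. The new first point is $p_2$, and $z-p_2=(1-\gamma)(z-p_1)$. Hence
\[
\|z'-p_2\|^2\le(1-\gamma)\|z-p_1\|^2+s^2\|u\|^2/\gamma.
\]
By \eqref{eq:w} and \eqref{eq:sum}, the slack of $z'$ with respect to robot $i$ is at least $\frac12(w^{ij}+w^{ji})-s\|u\|$. Its penalty is therefore at most
\begin{multline*}
\tfrac12\psi(w^{ji})+\tfrac12\psi(w^{ij}-2s\|u\|)\\
\le\tfrac12\psi(w^{ji})+C(\omega^2+s^2\|u\|^2),
\end{multline*}
since $\psi(w)\le C(\epsilon-w)_+^2$ for $w\ge\epsilon/4$. The total coefficient of $\frac Q2\|u\|^2$ is at most $(1-s)^2+Cs^2$, which is below $1-s$ for a small fixed $s$. Thus
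\[
U^j(t+1)\le\max\{1-s,\,1-\gamma,\,\tfrac12\}\,U^j(t)+C\omega^2.\qedhere
\]
\end{proof}

\section{Lemma~\ref{le:critical}}\label{ap:critical}

\begin{lemma}\label{le:critical}
Let $\epsilon\ge r/4$. For all sufficiently small $b$, if $R/2<D\le R/2+b$ and $\rho_0\le QDb^2/r$, then the target configuration is the only critical point of $\Phi$ of the form $(u,-u,v,-v)$ with $\Phi<\Phi_0$.
\end{lemma}

\begin{proof}
Such a critical point satisfies
\begin{equation}\label{eq:crit}
\begin{aligned}
u-g^1&=\alpha_1u+\beta_-(u-v)+\beta_+(u+v),\\
v-g^3&=\alpha_3v+\beta_-(v-u)+\beta_+(v+u).
\end{aligned}
\end{equation}
The nonnegative coefficients $\alpha_1,\alpha_3,\beta_-,\beta_+$ come from the pairs $(1,2)$, $(3,4)$, $(1,3)$ and $(1,4)$. Taking determinants with $u$ and $v$ and adding gives
\begin{equation}\label{eq:torque}
\det(u,g^1)+\det(v,g^3)=0.
\end{equation}

Suppose that the claim fails along a sequence $b\to0$, so that $\rho_0\to0$. By \eqref{eq:w0}, $w_0$ is of order $\rho_0$, and hence $\Phi_0\to Q(R/2+c)^2$. The points $u,v$ are thus bounded. Taking inner products in \eqref{eq:crit} shows that
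\[
\alpha_1\|u\|^2+\alpha_3\|v\|^2+\beta_-\|u-v\|^2+\beta_+\|u+v\|^2
\]
is bounded, so the coefficients are bounded too. Pass to a convergent subsequence.

In the limit, \eqref{eq:crit} and \eqref{eq:torque} hold with $g^1=(R/2,0)$ and $g^3=(-c,R)$. We have $\|u\|,\|v\|\ge c$ and $\|u\mp v\|\ge2c$. Since $\rho_0\to0$, a coefficient can be positive only if its inequality is an equality. As $R\ge3c$,
\begin{equation}\label{eq:W}
W:=\|u-g^1\|^2+\|v-g^3\|^2\le(\tfrac R2+c)^2<R^2-c^2.
\end{equation}

\emph{Case (a): $\|u\|=c$.} Then $\|v\|\ge\|u\|$, and the second line of \eqref{eq:crit} gives $v^{\T}g^3\le\|v\|^2$. By \eqref{eq:W}, $\|v-g^3\|<\|g^3\|$, so $v^{\T}g^3>0$. If one of $\alpha_3,\beta_\pm$ is positive, then $c\le\|v\|\le3c\le R$. By \eqref{eq:torque},
\[
\frac{c^2R^2}{4}\ge\det(v,g^3)^2\ge\|v\|^2(R^2+c^2-\|v\|^2)\ge c^2R^2,
\]
which is absurd. So $v=g^3$ and $(1-\alpha_1)u=g^1$, which forces $u=o$.

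\emph{Case (b): $\|u\|>c$ and $\alpha_3>0$.} Then $\alpha_1=0$ and $\|v\|=c$. Let $f=\beta_-(v-u)+\beta_+(v+u)$. If both $\beta_\pm$ are positive, then $u\perp v$ and $v^{\T}f\ge0$. Otherwise $\|f\|=\|u-g^1\|$. In either case $v^{\T}(v-g^3)\ge-c\|u-g^1\|$, and so $\|v-g^3\|^2\ge R^2-2c\|u-g^1\|$. This gives $W\ge R^2-c^2$, contrary to \eqref{eq:W}.

\emph{Case (c): $\|u\|>c$ and $\alpha_3=0$.} Then $(1-2\beta_\pm)(u\pm v)=g^1\pm g^3$, a vector of norm at least $R>2c$. If $\beta_\pm>0$, then $u\pm v$ has norm $2c$ and points in the opposite direction. Then $W\ge\frac12(R+2c)^2$, contrary to \eqref{eq:W}. So $(u,v)=(g^1,g^3)$.

It remains to exclude the two possible limits. On a fixed small ball about the limiting targets, the gradient of the penalty has Lipschitz constant $O(\rho_0)$. So $\Phi$ is eventually strictly convex there, and its only critical point is the target configuration.

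Near $(u,v)=(o,g^3)$, robot 3 interacts only with robot 1. Their distance is at least $R-|u_y|-\|v-g^3\|$, where $u_y$ is the second coordinate of $u$. Thus
\[
\|v-g^3\|\le C\rho_0\big(|u_y|+\|v-g^3\|\big).
\]
Meanwhile \eqref{eq:torque} gives $D|u_y|\le\|g^3\|\,\|v-g^3\|$. For small $\rho_0$ these force $v=g^3$ and $u_y=0$. The equation for $u$ is then \eqref{eq:w0}, so $\Phi=\Phi_0$, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Zhou2017}
D.~Zhou, Z.~Wang, S.~Bandyopadhyay, and M.~Schwager, ``Fast, on-line collision avoidance for dynamic vehicles using buffered Voronoi cells,'' \emph{IEEE Robot. Autom. Lett.}, vol.~2, no.~2, 2017.

\bibitem{Wang2017}
L.~Wang, A.~D. Ames, and M.~Egerstedt, ``Safety barrier certificates for collisions-free multirobot systems,'' \emph{IEEE Trans. Robot.}, vol.~33, no.~3, 2017.

\bibitem{Luis2019}
C.~E. Luis and A.~P. Schoellig, ``Trajectory generation for multiagent point-to-point transitions via distributed model predictive control,'' \emph{IEEE Robot. Autom. Lett.}, vol.~4, no.~2, 2019.

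\bibitem{Koren1991}
Y.~Koren and J.~Borenstein, ``Potential field methods and their inherent limitations for mobile robot navigation,'' in \emph{Proc. IEEE Int. Conf. Robot. Autom.}, 1991.

\bibitem{Reis2021}
M.~F. Reis, A.~P. Aguiar, and P.~Tabuada, ``Control barrier function-based quadratic programs introduce undesirable asymptotically stable equilibria,'' \emph{IEEE Control Syst. Lett.}, vol.~5, no.~2, 2021.

\bibitem{Grover2023}
J.~Grover, C.~Liu, and K.~Sycara, ``The before, during, and after of multi-robot deadlock,'' \emph{Int. J. Robot. Res.}, 2023, arXiv:2206.01781.

\bibitem{Boldrer2023}
M.~Boldrer, \'A.~Serra-G\'omez, L.~Lyons, V.~Kr\'atk\'y, J.~Alonso-Mora, and L.~Ferranti, ``Rule-based Lloyd algorithm for multi-robot motion planning and control with safety and convergence guarantees,'' arXiv:2310.19511.

\bibitem{Chen2024}
Y.~Chen, M.~Guo, and Z.~Li, ``Deadlock resolution and recursive feasibility in MPC-based multirobot trajectory generation,'' \emph{IEEE Trans. Autom. Control}, pp.~6058--6073, 2024, doi:10.1109/TAC.2024.3393126, arXiv:2202.06071.

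\bibitem{Survey2025}
``Multi-robot navigation in social mini-games: Definitions, taxonomy, and algorithms,'' arXiv:2508.13459, 2025.

\bibitem{Chen2023}
Y.~Chen, C.~Wang, M.~Guo, and Z.~Li, ``Multi-robot trajectory planning with feasibility guarantee and deadlock resolution: An obstacle-dense environment,'' arXiv:2210.04231.

\bibitem{Mou2016}
S.~Mou, M.-A. Belabbas, A.~S. Morse, Z.~Sun, and B.~D.~O. Anderson, ``Undirected rigid formations are problematic,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~10, 2016.

\bibitem{Rawlings2017}
J.~B. Rawlings, D.~Q. Mayne, and M.~Diehl, \emph{Model Predictive Control: Theory, Computation, and Design}, 2nd~ed. Nob Hill, 2017.

\bibitem{DePierro1995}
A.~R. De~Pierro, ``A modified expectation maximization algorithm for penalized likelihood estimation in emission tomography,'' \emph{IEEE Trans. Med. Imag.}, vol.~14, no.~1, 1995.

\end{thebibliography}

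\end{document}
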